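# A geometric criterion for convergence of the regularization path in optimal source placement

Claude

*Autonomous unpublished manuscript*

For elliptic control problems in measure space with partial observation, the Moreau–Yosida approximations are known to converge along subsequences. We determine when the whole family converges. The setting is the Dirichlet problem in two or three dimensions, with Lipschitz diffusion and drift, a Lipschitz observation domain, and an absorption coefficient that is either zero or positive on each component of the unobserved region. Such a component is called a cavity if it is free of absorption, meets the control domain and does not reach the outer boundary. Without cavities, the optimal control is unique and the whole family converges for every target. With cavities, this remains true for an open and dense set of targets. If the control and observation domains are piecewise $C^{1,1}$, every cavity yields a target whose approximations have infinitely many linearly independent cluster points.

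## 1 INTRODUCTION

The subject of this paper is the source placement problem

$$(\mathcal P)\qquad \min_{u\in\mathcal M}\ J(u):=\frac12\|Su-z\|_{L^2(\omega_o)}^2+\alpha\|u\|_{\mathcal M}$$

of Clason and Kunisch [9], together with its Moreau–Yosida regularization

$$(\mathcal P_c)\qquad \min_{u\in L^2(\omega_c)}\ J(u)+\frac1{2c}\|u\|_{L^2(\omega_c)}^2 .$$

Here $\alpha>0$ is fixed, and $\omega_c$ and $\omega_o$ are open subsets of a bounded domain $\Omega$ with boundary $\Gamma$. The space $\mathcal M$ consists of the finite Radon measures on $\overline\omega_c\setminus\Gamma$. The observation $Su$ is the restriction to $\omega_o$ of the solution of an elliptic problem $Ay=u$, $y|_\Gamma=0$.

By [9, Th. 3.2], the minimizers $u_c$ of $(\mathcal P_c)$ have a subsequence that converges weakly-$\star$ to a solution of $(\mathcal P)$ as $c\to\infty$. In computations one follows the path $c\mapsto u_c$ and reads off the sources at its end, so it matters whether the subsequence is needed.

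Two conditions for convergence of the whole path are standard. If an optimal control in $L^2$ exists, as in the variants with pointwise bounds [19, 20], the path tends to the one of least $L^2$ norm. This does not cover point sources. If $S$ is injective, the solution is unique; see [6, 8] and [10, Th. 3.3]. But injectivity fails whenever $\omega_c\not\subset\overline\omega_o$, since $SA\varphi=0$ for all $\varphi\in C_c^\infty(\omega_c\setminus\overline\omega_o)$.

Other uniqueness results assume non-degeneracy of a finitely supported solution [11] or concern sources in divergence form [4]. The structure of measure controls of minimal norm is studied in [7]. Estimates of the regularization error ([18], and [15] for state constraints) bound quantities that do not distinguish between optimal measures. For entropic optimal transport on a Cantor group, a divergent regularization path was constructed in [13]. We know of no corresponding result for $(\mathcal P_c)$.

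We show that the answer depends on the geometry of the unobserved region. A *cavity* is a component of $\Omega\setminus\overline\omega_o$ that meets $\omega_c$, stays away from $\Gamma$ and carries no absorption. Assume that $n\in\{2,3\}$, that diffusion, drift and $\omega_o$ are Lipschitz, and that the absorption is either zero or positive on each unobserved component. Then the following holds.

- If there is no cavity, $(\mathcal P)$ has a unique solution and the whole path converges, for every target and with no further condition on the open set $\omega_c$ (Theorem 3.3).
- In any geometry, the same is true outside a closed, nowhere dense set of targets (Theorem 3.4).
- If there is a cavity and $\omega_c$, $\omega_o$ are piecewise $C^{1,1}$, the path diverges for some target (Theorem 4.5).

For such domains, the subsequence in [9, Th. 3.2] can therefore be omitted for all targets *if and only if* there is no cavity. Our class of operators is smaller than that of [9], which admits Hölder coefficients and negative absorption. Section 5 shows that uniqueness can fail in the latter case.

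Several ideas are borrowed. That the contact set of a harmonic adjoint state is often a null set is noted in [10, Sec. 5.2]. Our uniqueness proof adapts the barrier criterion for regular boundary points, and the divergence proof uses the sweeping of measures; both are classical [2]. Oscillating approximate solutions at a boundary come from the inverse conductivity problem [5, 16]. Their superposition at ever higher frequencies is modeled on Aleksandrov's construction of inner functions [1].

Section 2 fixes the setting and recalls the optimality systems. Convergence is proved in section 3 and divergence in section 4. Section 5 contains examples.

We write $t^\pm=\max(0,\pm t)$, $(\cdot,\cdot)$ for $L^2$ inner products, and $\chi_E$ for the characteristic function of $E$. Functions are extended by zero and identified with measures. An open set is called Lipschitz if it lies locally on one side of a Lipschitz graph; it need not be connected.

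## 2 SETTING AND OPTIMALITY SYSTEMS

The following assumptions are in force in sections 2 to 4.

**(A1)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain. The sets $\omega_c,\omega_o\subset\Omega$ are open and non-empty, and $\omega_o$ is Lipschitz.

**(A2)** $Ay=-\operatorname{div}(a\nabla y+by)+dy$, where $a$ is symmetric with $a\ge a_0I$ for some $a_0>0$, $a$ and $b$ are Lipschitz on $\overline\Omega$, and $0\le d\in L^\infty(\Omega)$.

**(A3)** On each component of $\Omega\setminus\overline\omega_o$, either $d=0$ almost everywhere or $d>0$ almost everywhere.

Assumption (A3) holds, for instance, if $d$ is constant or real analytic.

**Definition 2.1.** A *cavity* is a component $D$ of $\Omega\setminus\overline\omega_o$ such that $\overline D\subset\Omega$, $D\cap\omega_c\ne\emptyset$, and $d=0$ almost everywhere in $D$.

Since $\omega_o$ is bounded and Lipschitz, there are finitely many cavities.

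The adjoint of $A$ is $A^*=L+d$, where $L\phi=-\operatorname{div}(a\nabla\phi)+b\cdot\nabla\phi$. Let $Y=\{\phi\in H_0^1(\Omega):A^*\phi\in L^2(\Omega)\}$. Then $A^*:Y\to L^2(\Omega)$ is bijective with a positive inverse, and $Y$ embeds compactly into $C_0(\Omega)$ and continuously into $H^2_{\rm loc}(\Omega)$ [12, Ths. 8.1, 8.3, 8.8, 8.29]. The state $y_u\in L^2(\Omega)$ of a measure $u$ is defined by

$$(2.1)\qquad (y_u,A^*\phi)=\int\phi\,du\qquad\text{for all }\phi\in Y,$$

which agrees with the definition in [9] whenever both apply.

The map $u\mapsto y_u$ is injective and turns weakly-$\star$ convergent sequences into strongly convergent ones. For $u\in L^2(\Omega)$, the state is the usual weak solution, and $\|y_u\|_{H^2(\Omega')}\le C\|u\|_{L^2}$ for $\Omega'\Subset\Omega$. If $u$ has compact support in $\Omega$, mollification and interior estimates show that $y_u$ is an $H^2_{\rm loc}$ solution of $Ay=0$ off that support. We set

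$$Su=y_u|_{\omega_o},\qquad Pq=(A^*)^{-1}(\chi_{\omega_o}q),$$

so that $(Su,q)=\langle u,Pq\rangle$.

We use two further facts from elliptic theory. The first combines strong unique continuation [3] with the nodal set estimate of [14].

**(UC)** An $H^2_{\rm loc}$ solution of $Ay=0$ or $A^*y=0$ in a connected open subset of $\Omega$ vanishes identically if it vanishes on a set of positive measure.

The second consists of the local maximum estimate and the weak Harnack inequality [12, Ths. 8.17, 8.18]. Let $\phi$ be continuous and of class $H^1$ on a closed ball $\overline B_{4r}\subset\Omega$, with $L\phi\le1$ weakly. Set $m(s)=\sup_{B_s}\phi$ for concentric balls. Then, with $C$ independent of $r$ and $\phi$,

$$(2.2)\qquad m(r)\le C\big(r^{-n/2}\|\phi^+\|_{L^2(B_{2r})}+r^2\big),$$

$$(2.3)\qquad r^{-n}\int_{B_{2r}}\big(m(4r)-\phi\big)\,dx\le C\big(m(4r)-m(r)+r^2\big).$$

Problem $(\mathcal P)$ has a solution, and by convexity $u\in\mathcal M$ is one if and only if

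$$(\mathrm{OS})\qquad p=P(Su-z),\qquad |p|\le\alpha\ \text{ on }\overline\omega_c,\qquad\langle u,p\rangle=-\alpha\|u\|_{\mathcal M}.$$

Given the bound on $p$, the last condition says that $u^\pm$ is concentrated on $\{p=\mp\alpha\}$. The unique solution of $(\mathcal P_c)$ is characterized by

$$(\mathrm{OS}_c)\qquad p_c=P(Su_c-z),\qquad u_c=c(-p_c-\alpha)^+-c(p_c-\alpha)^+\ \text{ in }\omega_c .$$

These are the systems of [9, Ths. 2.3, 3.1]. Part (i) of the next statement is [9, Th. 3.2], whose short proof we include for the present setting.

**Proposition 2.2.**

(i) *The family $\{u_c\}$ is bounded in $\mathcal M$, and each of its weak-$\star$ cluster points for $c\to\infty$ solves $(\mathcal P)$.*

(ii) *If $u,u'$ are optimal for the targets $z,z'$, then $q=Su-z$ and $q'=Su'-z'$ satisfy*

$$(2.4)\qquad \|q-q'\|_{L^2}^2\le-(z-z',q-q').$$

(iii) *For fixed $c$, the map $z\mapsto u_c$ is continuous from $L^2(\omega_o)$ to $L^2(\omega_c)$.*

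*Proof.* Comparison with $u=0$ bounds $\|u_c\|_{\mathcal M}$ and $c^{-1}\|u_c\|_{L^2}^2$. If $u_c\rightharpoonup^\star u$ along a sequence, then $p_c\to p=P(Su-z)$ uniformly. By $(\mathrm{OS}_c)$,

$$\|(|p_c|-\alpha)^+\|_{L^2(\omega_c)}=c^{-1}\|u_c\|_{L^2}\to0,\qquad\langle u_c,p_c\rangle\le-\alpha\|u_c\|_{\mathcal M}.$$

Passing to the limit gives (OS).

For (ii), the system (OS) implies $(Su-Su',q-q')=\langle u-u',p-p'\rangle\le0$, which is (2.4). For $(\mathrm{OS}_c)$ the same pairing is at most $-c^{-1}\|u_c-u_c'\|_{L^2}^2$. This yields $\|u_c-u_c'\|_{L^2}\le\frac12\sqrt c\,\|z-z'\|_{L^2}$. $\square$

By (2.4), all optimal controls share the same observation and the same adjoint state $p^*\in Y$, and $p^*$ depends continuously on $z$. We regard $p^*$ as a function on all of $\Omega$. Its values outside $\overline\omega_c$, where $|p^*|$ may exceed $\alpha$, are essential below.

## 3 CONVERGENCE

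Let $\mathcal Z$ be the set of targets for which $|p^*|\equiv\alpha$ on some cavity. It is empty if there is no cavity. For a given target, set

$$K=\{x\in\overline\omega_c:|p^*(x)|=\alpha\},\qquad O=\omega_o\cup\{x\in\Omega:|p^*(x)|>\alpha\}.$$

The set $K$ is compact in $\Omega$ and carries every optimal control. We first show that all optimal states agree on $O$.

**Lemma 3.1.** *If $v$ is a measure on $K$ with $Sv=0$, then $y_v=0$ in $O$.*

*Proof.* Let $V$ be a component of $\{|p^*|>\alpha\}$. Then $\overline V\subset\Omega$ and $|p^*|=\alpha$ on $\partial V$. If $V$ did not meet $\omega_o$, we would have $A^*p^*=0$ in $V$, and the maximum principle would give $|p^*|\le\alpha$ there. Hence $V$ meets $\omega_o$, where $y_v$ vanishes. As $V\cap K=\emptyset$, we have $Ay_v=0$ in $V$, and (UC) applies. $\square$

The next lemma expresses that $O$ is thick at each point of $K$. Fix a measurable $f$ with $0\le f\le1$, and for $k\ge0$ let $\psi_k\in Y$ solve

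$$(3.1)\qquad A^*\psi_k+k\chi_O\psi_k=f .$$

By the maximum principle, $\psi_k$ decreases with $k$, and $0\le\psi_k\le M:=\max\psi_0$. In particular $L\psi_k\le1$. Testing (3.1) with $\psi_k$ and using Young's inequality for the drift term gives

$$(3.2)\qquad k\|\psi_k\|_{L^2(O)}^2\le C(M+M^2).$$

**Lemma 3.2.** *If $z\notin\mathcal Z$, then $\psi_k(x)\to0$ as $k\to\infty$ for every $x\in K$.*

*Proof.* All balls are centered at $x$.

Suppose first that $x\in\overline\omega_o$. Since $\omega_o$ is Lipschitz, there is $\vartheta>0$ with $|B_{2r}\cap\omega_o|\ge\vartheta r^n$ for small $r$. Let $m(r)=\lim_k\sup_{B_r}\psi_k$. Apply (2.3) to $\psi_k$, restrict the integral to $\omega_o$, and use (3.2). This gives

$$\vartheta\,m(4r)\le C\big(m(4r)-m(r)+r^2\big).$$

The monotone function $m$ has a limit as $r\to0$, and the inequality forces it to be zero.

Otherwise $x$ lies in a component $D$ of $\Omega\setminus\overline\omega_o$ that meets $\omega_c$. We claim that

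$$(3.3)\qquad |D\cap\{|p^*|=\alpha\}|=0 .$$

The first and second derivatives of $p^*$ vanish almost everywhere on this set, so $A^*p^*=0$ implies $d=0$ almost everywhere on it. If the set had positive measure, (A3) would give $d=0$ in $D$. Then $p^*\mp\alpha$ would solve the homogeneous adjoint equation in $D$, and (UC) would give $|p^*|\equiv\alpha$ there. As $p^*=0$ on $\Gamma$, the set $D$ would be a cavity, contrary to $z\notin\mathcal Z$.

Choose $r$ so small that $\overline B_{4r}\subset D$ and $p^*$ has no zero in $\overline B_{4r}$. On this ball, $t=\alpha-|p^*|$ belongs to $W^{2,s}$ for all $s<\infty$ and satisfies $Lt=d|p^*|\ge0$. For $\eta>0$ define

$$\beta(s)=\begin{cases}s/\eta,&s\ge0,\\ \eta\,(e^{s/\eta^2}-1),&s<0.\end{cases}$$

This function is increasing, of class $C^{1,1}$ and larger than $-\eta$. It is linear for $s\ge0$, and $\{t<0\}\subset O$. Therefore

$$L\beta(t)=\beta'(t)Lt-\beta''(t)\,a\nabla t\cdot\nabla t\ge-C_\eta\chi_O .$$

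Put $\phi_k=\psi_k-\beta(t)-2\eta$. Where $\phi_k>0$ we have $\psi_k>\eta$, and hence

$$L\phi_k\le1+(C_\eta-k\eta)\chi_O\le1$$

for large $k$. By Kato's inequality, $L\phi_k^+\le1$ weakly.

Moreover $\phi_k^+\le\psi_k$, and $\phi_k^+=0$ where $t\ge\eta M$. Since $t(x)=0$, the estimates (2.2) and (3.2) yield

$$\lim_k\psi_k(x)\le2\eta+C\Big(r^{-n/2}M\,\big|B_{2r}\cap\{0\le t\le\eta M\}\big|^{1/2}+r^2\Big).$$

Let $\eta\to0$, using (3.3), and then let $r\to0$. $\square$

**Theorem 3.3.** *Assume (A1)–(A3) and let $z\in L^2(\omega_o)\setminus\mathcal Z$. Then $(\mathcal P)$ has a unique solution $u^*$, and as $c\to\infty$ the whole family satisfies*

$$u_c\rightharpoonup^\star u^*\ \text{ in }\mathcal M,\qquad y_{u_c}\to y_{u^*}\ \text{ in }L^2(\Omega),\qquad p_c\to p^*\ \text{ in }Y .$$

*If there is no cavity, this holds for every target.*

*Proof.* The difference $v$ of two solutions is a measure on $K$ with $Sv=0$. By Lemma 3.1, (3.1) and (2.1),

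$$(y_v,f)=(y_v,A^*\psi_k)=\int_K\psi_k\,dv .$$

The right-hand side tends to zero by Lemma 3.2 and dominated convergence. As $f$ was arbitrary with $0\le f\le1$, we get $y_v=0$ and thus $v=0$.

By Proposition 2.2(i), the bounded family $\{u_c\}$ has a single cluster point and hence converges. Convergence of the states and adjoint states follows from the mapping properties stated after (2.1). $\square$

When cavities are present, the exceptional set is still small.

**Theorem 3.4.** *Under (A1)–(A3), the set $\mathcal Z$ is closed and nowhere dense in $L^2(\omega_o)$.*

*Proof.* The set $\mathcal Z$ is a finite union of closed sets $\{z:p^*\equiv\pm\alpha\text{ on }D\}$, one for each cavity $D$ and each sign. Suppose that one of them contains a ball around $z$, and let

$$W=\operatorname{span}\{S\delta_x:x\in D\cap\omega_c\}.$$

For small $e\in W$ put $z'=z+e$, and use the notation of Proposition 2.2(ii). Since $P(q-q')=0$ in $D$, we have $(e,q-q')=0$. So (2.4) gives $q=q'$, that is, $e=S(u'-u)$.

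The controls $u'$ are bounded because $\alpha\|u'\|_{\mathcal M}\le\frac12\|z'\|_{L^2}^2$, and $S$ is compact. Hence a ball of $W$ is relatively compact, and $\dim W<\infty$.

However, the $S\delta_x$ are linearly independent. Indeed, if a finitely supported $v$ satisfies $Sv=0$, then (UC) gives $y_v=0$ on the connected set $\Omega\setminus\operatorname{supp}v$, so $v=0$. This is a contradiction. $\square$

**Remark 3.5** (Non-negative controls). Under the constraint $u\ge0$, the bound in (OS) becomes $p\ge-\alpha$, and $u_c=c(-p_c-\alpha)^+$; see [9, Rems. 2.5, 3.3]. Both theorems hold with the same proofs once $|p^*|$ is replaced by $-p^*$ throughout.

## 4 DIVERGENCE

We now suppose that a cavity $D$ exists, and that the domains are piecewise $C^{1,1}$ in the following weak sense.

**(A4)** The set $\omega_c$ is also Lipschitz, and each of $\partial\omega_c$ and $\partial\omega_o$ contains a dense set of points near which it is of class $C^{1,1}$.

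This covers smooth and polyhedral domains in any relative position.

The plan is as follows. Inside a cavity, mass can be moved from the interior to a piece of boundary without changing the observation or the cost. We show that arbitrarily small changes of the target force the path to approach any one of several such distributions. Baire's theorem then gives a single target for which it approaches all of them.

Set
$$G=D\cap\omega_c,\qquad\mathcal N=\{v\in L^2(G):Sv=0\},$$
and let $\Pi$ be the orthogonal projection of $L^2(G)$ onto $\mathcal N$.

Near each point of $\partial D$, the Lipschitz surface $\partial\omega_o$ has $\omega_o$ on one side and $D$ on the other. Hence $D\cup\overline\omega_o$ contains a neighborhood of $\overline D$. Choose $\rho\in C_c^\infty(\Omega)$, supported in this neighborhood, with $0\le\rho\le1$ and $\{\rho=1\}=\overline D$. As $d=0$ in $D$, the function $A^*\rho$ vanishes almost everywhere outside $\omega_o$. For a finite measure $\mu\ge0$ on $\overline G$, define the target

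$$(4.1)\qquad z_\mu=S\mu+\alpha A^*\rho|_{\omega_o}.$$

Then $\mu$ satisfies (OS) with $p^*=-\alpha\rho$. The optimal controls for $z_\mu$ are thus exactly the non-negative $u\in\mathcal M$ that are concentrated on $\overline D$ and satisfy $Su=S\mu$.

The first lemma combines the usual least norm property of the limit with a quantitative form of the positive part characterization in [17].

**Lemma 4.1.** *Let $H\in L^2(G)$ and $\mu=H^+$. For the target $z_\mu$, the family $u_c$ converges in $L^2(\omega_c)$ to $H^+-v$, where $v\in\mathcal N$ and $\|v\|_{L^2}\le\|\Pi H\|_{L^2}$.*

*Proof.* Since $|\partial D|=0$, the optimal controls in $L^2$ form the closed convex set $\{H^+-v:v\in\mathcal N,\ v\le H^+\}$. Let $\hat u=H^+-v$ be its element of least norm.

Comparing $u_c$ with $\hat u$ in $(\mathcal P_c)$ and using $J(\hat u)\le J(u_c)$ gives $\|u_c\|_{L^2}\le\|\hat u\|_{L^2}$. Weak cluster points in $L^2$ are optimal and therefore equal $\hat u$. The norm bound makes the convergence strong.

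Minimality of $\hat u$ gives $(\hat u,H^+-\hat u)\ge0$. Since $(H^-,v)\le(H^-,H^+)=0$, we obtain

$$\|v\|_{L^2}^2\le(H^+,v)=(H,v)+(H^-,v)\le(\Pi H,v).\qquad\square$$

Next we choose the piece of boundary.

**Lemma 4.2.** *Some point of $\partial G$ has a neighborhood in $\Omega$ that is divided by a $C^{1,1}$ graph into two parts, such that one is its intersection with $G$ and, on the other, $y_v=0$ for all $v\in\mathcal N$.*

*Proof.* If $\partial D$ meets $\omega_c$, then $\partial D\cap\omega_c$ is relatively open in $\partial\omega_o$ and contains a $C^{1,1}$ point. The two sides there lie in $G$ and in $\omega_o$.

Otherwise $G$ is a union of components of $\omega_c$. Let $V$ be a component of $\Omega\setminus\overline G$ that meets $\omega_o$. By (UC), $y_v=0$ in $V$ for all $v\in\mathcal N$. As $\Omega$ is connected, $V$ has a boundary point in $\Omega$, which must lie on $\partial G\subset\partial\omega_c$. Near this point, the two sides of $\partial\omega_c$ are connected, so they lie in $G$ and in $V$. Take a nearby $C^{1,1}$ point. $\square$

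We flatten this graph by a rigid motion and a $C^{1,1}$ shear. This preserves Lebesgue measure, the spaces $W^{2,s}$, and the form and regularity of $A$. All local constructions are carried out in the new coordinates $x=(x',x_n)$.

Balls $B_r$ are now centered at the origin, and $B_r^+=B_r\cap\{x_n>0\}$. For some $R>0$ we have $\overline B_{3R}\subset\Omega$ and $G\cap B_{3R}=B_{3R}^+$, and each $y_v$ with $v\in\mathcal N$ vanishes in the lower half of $B_{3R}$. Let $\Sigma=B_R\cap\{x_n=0\}$, with surface measure $\sigma$.

Let $w,\phi\in H^2(B_R^+)$, where $w=0$ on $\Sigma$ and one of the two vanishes near $\partial B_R$. Green's formula reads

$$(4.2)\qquad\int_{B_R^+}\phi\,Aw\,dx=\int_{B_R^+}w\,A^*\phi\,dx+\int_\Sigma a_{nn}\,\partial_nw\,\phi\,d\sigma .$$

If $w$ vanishes near $\partial B_R$, we may take $\phi=Pq$, for which $A^*\phi=0$ in $B_R^+$. This gives the sweeping identity

$$(4.3)\qquad S\big(\chi_{B_R^+}Aw\big)=S\big(a_{nn}\,\partial_nw\,\sigma\big).$$

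On smooth subdomains $A$ obeys the comparison principle, by duality with the maximum principle for $A^*$. Its Dirichlet problem is therefore uniquely solvable in $W^{2,4}$, by [12, Th. 9.15] and the Fredholm alternative.

Fix a smooth domain $U$ with $B_{2R}^+\subset U\subset B_{3R}^+$. For $F\in L^4(U)$, let $w_F$ solve $Aw_F=F$ in $U$ with zero boundary values, and put

$$\Lambda F=a_{nn}\,\partial_nw_F|_\Sigma .$$

Since $n<4$, the map $F\mapsto w_F$ is bounded from $L^4(U)$ to $C^1(\overline U)$.

The following lemma provides a boundary layer that is almost orthogonal to $\mathcal N$ and delivers a fixed fraction of a prescribed flux.

**Lemma 4.3.** *There is $\kappa\in(0,1)$ with the following property. Given $r<R$, $H\in L^\infty(G)$, $0\le g\in C_c(\Sigma\cap B_r)$ and $\varepsilon>0$, there is $E\in L^\infty(G)$, vanishing outside $B_r^+$, such that with $F=(H+E)^+-H^+$,*

$$\|\Pi E\|_{L^2}\le\varepsilon,\qquad\|w_F\|_{L^\infty}\le\varepsilon,\qquad\kappa g-\varepsilon\le\Lambda F\le g+\varepsilon\ \text{ on }\Sigma .$$

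*Proof.* By uniform approximation we may assume that $g$ is the trace of a non-negative function $g\in C_c^\infty(B_r)$. Generic constants and remainder terms may depend on $g$ and $H$. The constants $\theta,\kappa_0,\kappa_1$ below do not.

With the coefficients evaluated at $(x',0)$, set

$$\lambda(x')=\frac{ia_{1n}+\sqrt{a_{11}a_{nn}-a_{1n}^2}}{a_{nn}},\qquad\zeta(x')=ie_1-\lambda(x')e_n .$$

Then $a(x',0)\zeta\cdot\zeta=0$ for the bilinear dot product, and $\operatorname{Re}\lambda\ge2\theta$ for some $\theta>0$. Let $\lambda_N$ be the mollification of the Lipschitz function $\lambda$ at scale $1/N$. On $B_R^+$ define

$$\Phi_N=ix_1-\lambda_N(x')x_n,\qquad E_N=Ng\operatorname{Re}e^{N\Phi_N}.$$

*Almost orthogonality.* We have $\nabla\Phi_N=\zeta+O(x_n+N^{-1})$ and $|D^2\Phi_N|\le C(1+Nx_n)$. Hence $a\nabla\Phi_N\cdot\nabla\Phi_N=O(x_n+N^{-1})$, and

$$|A^*E_N|\le CN^2(1+Nx_n)e^{-2\theta Nx_n}\le CN^2e^{-\theta Nx_n}.$$

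For $v\in\mathcal N$, the function $y_v\in H^2(B_{2R})$ vanishes for $x_n<0$. So it has zero Cauchy data on $\Sigma$, and

$$|y_v(x)|\le x_n^{3/2}\,\|\partial_n^2y_v(x',\cdot)\|_{L^2(0,R)}\quad\text{in }B_R^+.$$

Formula (4.2) gives $|(v,E_N)|=|(y_v,A^*E_N)|\le CN^{-1/2}\|v\|_{L^2}$. Thus $\Pi E_N\to0$.

*Upper bound.* The function $\overline w_N=N^{-1}g\,(1-e^{-\theta Nx_n})$ vanishes on $\partial U$ and satisfies

$$A\overline w_N=\theta^2a_{nn}Nge^{-\theta Nx_n}+s_N,\qquad|s_N|\le C(e^{-\theta Nx_n}+N^{-1}).$$

Since $E_N^+\le Nge^{-\theta Nx_n}$, comparison yields

$$0\le w_{E_N^+}\le(\theta^2a_0)^{-1}(\overline w_N-w_{s_N}).$$

Here $w_{s_N}\to0$ in $C^1(\overline U)$, because $s_N\to0$ in $L^4$. Hence $w_{E_N^+}\to0$ uniformly. All terms vanish on $\Sigma$, so we may compare normal derivatives there. With $\kappa_1=\|a_{nn}\|_{L^\infty}/(\theta a_0)$, this gives $\Lambda E_N^+\le\kappa_1g+o(1)$ uniformly on $\Sigma$.

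*Lower bound.* Let $Q$ be the ball of radius $2$ centered at $2e_n$. For $\xi\in\overline\Sigma$ and $\tau\in\mathbb R/2\pi\mathbb Z$, let $V_{\xi,\tau}$ solve

$$-\operatorname{div}(a(\xi)\nabla V)=\big(\operatorname{Re}e^{i\tau+\zeta(\xi)\cdot x}\big)^+\ \text{ in }Q,\qquad V=0\ \text{ on }\partial Q .$$

The right-hand side is not identically zero, since along the diameter parallel to $e_1$ the phase varies by $4>\pi$. By Hopf's lemma, $\partial_nV_{\xi,\tau}(0)>0$. By continuity and compactness, $a_0\,\partial_nV_{\xi,\tau}(0)\ge\kappa_0>0$ for all $(\xi,\tau)$.

For large $N$, the function $\widetilde w(x)=Nw_{E_N^+}(\xi+x/N)$ is defined and non-negative on $Q$, and $\widetilde w(0)=0$. In non-divergence form, it solves an equation whose coefficients and right-hand side differ by $O(1/N)$ from those of the equation for $g(\xi)V_{\xi,N\xi_1}$, uniformly in $\xi$.

Let $\widehat w$ solve the same equation as $\widetilde w$ with zero values on $\partial Q$. By the $W^{2,4}$ estimate, $\widehat w=g(\xi)V_{\xi,N\xi_1}+O(1/N)$ in $C^1(\overline Q)$. Comparison gives $\widetilde w\ge\widehat w$, with equality at $0$. Therefore

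$$\Lambda E_N^+(\xi)=a_{nn}(\xi)\,\partial_n\widetilde w(0)\ge\kappa_0\,g(\xi)-O(1/N).$$

*Interaction with $H$.* Take $E=E_N/\kappa_1$. Pointwise,

$$|F-E^+|=|(H+E)^+-H^+-E^+|\le\min(|H|,|E|).$$

The right-hand side tends to zero in $L^4$ by dominated convergence. Hence $w_F-w_{E^+}\to0$ in $C^1(\overline U)$. The claim follows for large $N$, with $\kappa=\min(\kappa_0/\kappa_1,\frac12)$. $\square$

By superposing such layers, a prescribed flux can be matched uniformly.

**Proposition 4.4.** *Let $0\le f\in L^\infty(G)$ and $0\le\gamma\in C_c(\Sigma)$. There are $H_j,h_j\in L^\infty(G)$ and $\gamma_j\in C_c(\Sigma)$ such that, with $F_j=H_j^+-f$,*

(i) *$\Pi(H_j-f)\to0$ in $L^2(G)$;*

(ii) *$SF_j=S(h_j+\gamma_j\sigma)$, where $h_j\to0$ and $\gamma_j\to\gamma$ uniformly, and $\gamma_j\ge\gamma$;*

(iii) *$F_j\rightharpoonup^\star\gamma\sigma$ in $\mathcal M$.*

*Proof.* Choose $r<R$ with $\operatorname{supp}\gamma\subset B_r$. Fix $j$, and put $\varepsilon=j^{-2}$ and $H^{(0)}=f$. We construct $H^{(m)}$ such that the deficit $\delta_m=\gamma-\Lambda\big((H^{(m)})^+-f\big)$ satisfies

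$$(4.4)\qquad-m\varepsilon\le\delta_m\le(1-\kappa)^m\gamma+m\varepsilon\quad\text{on }\Sigma.$$

This holds for $m=0$. Given $H^{(m)}$, let $g=\min\big(\delta_m^+,(1-\kappa)^m\gamma\big)$, so that $|\delta_m-g|\le m\varepsilon$. Apply Lemma 4.3 to $H^{(m)}$ and $g$, and set $H^{(m+1)}=H^{(m)}+E$. Then

$$-(m+1)\varepsilon\le\delta_{m+1}\le(1-\kappa)g+(m+1)\varepsilon,$$

which implies (4.4) for $m+1$.

Let $H_j=H^{(j)}$ and $w_j=w_{F_j}$. Summing the estimates of Lemma 4.3 gives (i) and $\|w_j\|_{L^\infty}\le1/j$. By (4.4),

$$\varepsilon_j:=a_0^{-1}\|\Lambda F_j-\gamma\|_{L^\infty(\Sigma)}\to0.$$

Choose $\eta\in C_c^\infty(B_R)$ with $0\le\eta\le1$ and $\eta=1$ near $\overline B_r$. On $B_R^+$ and $\Sigma$, respectively, define

$$h_j=F_j-A\big(\eta\,(w_j+\varepsilon_jx_n)\big),\qquad\gamma_j=\eta\,(\Lambda F_j+\varepsilon_ja_{nn}).$$

The identity in (ii) is (4.3) for $w=\eta(w_j+\varepsilon_jx_n)$. Also $\gamma_j\ge\eta\gamma=\gamma$, and $\gamma_j\to\gamma$ uniformly.

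Since $\eta F_j=F_j$, we have $h_j=\eta Aw_j-A(\eta w_j)-\varepsilon_jA(\eta x_n)$. The difference of the first two terms involves only $w_j$ and $\nabla w_j$ on $\operatorname{supp}\nabla\eta$. Near that set $Aw_j=0$, and $w_j$ vanishes on the flat boundary. The local $W^{2,4}$ estimates [12, Ths. 9.11, 9.13] therefore give $w_j\to0$ in $C^1$ on that set. Hence $h_j\to0$ uniformly.

Finally, for smooth $\phi$, formula (4.2) gives

$$\int F_j\phi\,dx=\int_{B_R^+}w_jA^*(\eta\phi)\,dx+\int_\Sigma(\Lambda F_j)\,\eta\phi\,d\sigma\ \longrightarrow\ \int_\Sigma\gamma\phi\,d\sigma .$$

Taking $\phi=1$ and using $F_j\ge-f$ shows that $F_j$ is bounded in $L^1$. This proves (iii). $\square$

**Theorem 4.5.** *Assume (A1)–(A4), and suppose that there is a cavity. Then for every $\alpha>0$ there is a target $z\in L^2(\omega_o)$ for which the weak-$\star$ cluster points of $u_c$ as $c\to\infty$ span an infinite-dimensional subspace of $\mathcal M$. In particular, $u_c$ does not converge.*

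*Proof.* The set

$$X=\big\{(f,\gamma)\in L^\infty(G)\times C_0(\Sigma):\ \|f-2\|_{L^\infty}<1,\ \gamma\ge0\big\}$$

is open in a complete metric space and is thus a Baire space. Let $u_c(f,\gamma)$ be the solution of $(\mathcal P_c)$ for the target (4.1) with $\mu=f+\gamma\sigma$.

Choose non-negative $\varphi_l\in C_c^\infty(B_R)$, $l\in\mathbb N$, with linearly independent traces on $\Sigma$. Scale them so that $g_l=\chi_{B_R^+}A(x_n\varphi_l)$ satisfies $|g_l|\le1$. With $\nu_l=a_{nn}\varphi_l|_\Sigma$, identity (4.3) gives

$$(4.5)\qquad Sg_l=S(\nu_l\sigma).$$

Let $\|u\|_\star=\sum_k2^{-k}|\langle u,\phi_k\rangle|$, where $\{\phi_k\}$ is dense in the unit ball of $C_0(\overline\omega_c\setminus\Gamma)$. This norm metrizes weak-$\star$ convergence on bounded sets. The closed ball $\mathcal B$ of radius $9|G|^{1/2}$ in $L^2(G)$ is compact for it. For $l,m\in\mathbb N$ define

$$X_{l,m}=\Big\{(f,\gamma)\in X:\ \operatorname{dist}_\star\big(u_c(f,\gamma)-(\gamma+\nu_l)\sigma,\ \mathcal B\big)<\tfrac1m\ \text{ for some }c>m\Big\}.$$

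These sets are open by Proposition 2.2(iii). We show that they are dense.

It suffices to approximate pairs $(f,\gamma)\in X$ with $\gamma\in C_c(\Sigma)$. Apply Proposition 4.4 to $\widetilde f=f-g_l$, which takes values in $[0,4]$, and to $\widetilde\gamma=\gamma+\nu_l$. By part (ii), the pairs

$$\pi_j=(f+h_j,\ \gamma_j-\nu_l)$$

belong to $X$ for large $j$ and converge to $(f,\gamma)$. By (ii) and (4.5),

$$S\big(f+h_j+(\gamma_j-\nu_l)\sigma\big)=S(\widetilde f+F_j)=SH_j^+ .$$

So Lemma 4.1 applies to the target of $\pi_j$. Together with (i), it gives

$$\lim_{c\to\infty}u_c(\pi_j)=(\widetilde f-v_j)+F_j,\qquad\|v_j\|_{L^2}\le\|\Pi H_j\|_{L^2}\le\|\widetilde f\|_{L^2}+o(1).$$

Thus $\widetilde f-v_j\in\mathcal B$ for large $j$. By (ii) and (iii), $\|F_j-\gamma_j\sigma\|_\star\to0$. Hence $\pi_j\in X_{l,m}$ for large $j$, which proves density.

By Baire's theorem, some $(f,\gamma)$ lies in all the sets $X_{l,m}$. For its target and for each $l$, the bounded family $u_c$ has a cluster point in $\mathcal B+(\gamma+\nu_l)\sigma$. The singular part of this cluster point with respect to Lebesgue measure is $(\gamma+\nu_l)\sigma$. These singular parts span an infinite-dimensional space. $\square$

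Theorems 3.3 and 4.5, together with Proposition 2.2(i), give the criterion announced in the introduction.

**Corollary 4.6.** *Assume (A1)–(A4) and fix $\alpha>0$. The following are equivalent.*

(i) *There is no cavity.*

(ii) *Problem $(\mathcal P)$ has a unique solution for every $z\in L^2(\omega_o)$.*

(iii) *The whole family $u_c$ converges weakly-$\star$ as $c\to\infty$ for every $z\in L^2(\omega_o)$.*

**Remark 4.7** (Non-negative controls). The constraint $u\ge0$ does not change the optimal controls for the targets (4.1), and Proposition 2.2 and Lemma 4.1 remain valid under it. Hence Theorem 4.5 and Corollary 4.6 also hold for non-negative controls.

## 5 EXAMPLES

The first test problem of [9] uses $Ay=-0.1\Delta y-\partial_1y$ on $\Omega=(-1,1)^2$, with

$$\omega_c=\{\tfrac1{16}<|x|^2<\tfrac12\},\qquad\omega_o=\{|x|^2<\tfrac1{32}\}.$$

The kernel of $S$ is infinite-dimensional, but the unobserved region is connected and reaches $\Gamma$. By Theorem 3.3, the optimal control is unique and the whole path converges, for all $z$ and $\alpha$.

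If the two domains are interchanged, the disc $\{|x|<\frac14\}$ becomes a cavity, and Theorem 4.5 yields a divergent path. Its target belongs to $C^\infty(\overline\omega_o)$, because the measure in (4.1) is supported away from $\overline\omega_o$. Thus divergence occurs with constant coefficients, concentric circular control and observation domains, and a smooth target. Adding any constant absorption $d>0$ removes the cavity and restores convergence for all targets.

The last example shows that uniqueness needs the sign condition on $d$. Let $A=-\Delta-1$ on $\Omega=\{|x|<6\}\subset\mathbb R^3$, where $A$ is invertible, and let $j(r)=\sin(r)/r$. The function $j$ decreases on $(0,4]$, and there is $r_1\in(0,\pi)$ with $j(r_1)=-j(4)$. Take

$$\omega_c=\{r_1<|x|<4\},\qquad\omega_o=\{5<|x|<6\}.$$

Since $d=-1$, there is no cavity.

Let $\sigma_r$ be the uniform probability measure on $\{|x|=r\}$. The mean value formula for the Helmholtz equation gives $S\sigma_r=j(r)S\delta_0$ for $r<5$, so $S\sigma_{r_1}=-S\sigma_4$. Choose $p\in C_c^\infty(\Omega)$ equal to $-\alpha j(|x|)/j(r_1)$ for $|x|\le5$, and set $z=S\sigma_{r_1}-A^*p|_{\omega_o}$. Then both $\sigma_{r_1}$ and $-\sigma_4$ satisfy (OS).

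## 6 CONCLUSION

Under (A1)–(A4), uniqueness of the optimal sources for all targets and convergence of the whole regularization path for all targets are both equivalent to the absence of cavities. This can be checked from the domains and the absorption coefficient before any computation. When a cavity is present, both properties still hold for an open and dense set of targets, and the subsequence in [9, Th. 3.2] cannot be removed in general.

We have not treated Robin conditions, which appear in the photochemotherapy model of [9], or absorption that vanishes on only part of an unobserved component. It also remains open whether a cavity forces divergence when the boundaries contain no $C^{1,1}$ piece.

## REFERENCES

[1] A. B. Aleksandrov, *The existence of inner functions in the ball*, Mat. Sb., 118(160) (1982), pp. 147–163.

[2] D. H. Armitage and S. J. Gardiner, *Classical Potential Theory*, Springer, London, 2001.

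[3] N. Aronszajn, A. Krzywicki, and J. Szarski, *A unique continuation theorem for exterior differential forms on Riemannian manifolds*, Ark. Mat., 4 (1962), pp. 417–453.

[4] L. Baratchart, D. P. Hardin, and C. Villalobos-Guillén, *Uniqueness for TV-regularized inverse problems with source in divergence form*, arXiv:2610.11719, 2026.

[5] R. M. Brown, *Recovering the conductivity at the boundary from the Dirichlet to Neumann map: a pointwise result*, J. Inverse Ill-Posed Probl., 9 (2001), pp. 567–574.

[6] E. Casas, C. Clason, and K. Kunisch, *Approximation of elliptic control problems in measure spaces with sparse solutions*, SIAM J. Control Optim., 50 (2012), pp. 1735–1752.

[7] E. Casas and E. Zuazua, *Spike controls for elliptic and parabolic PDEs*, Systems Control Lett., 62 (2013), pp. 311–318.

[8] C. Clason and K. Kunisch, *A duality-based approach to elliptic control problems in non-reflexive Banach spaces*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 243–266.

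[9] C. Clason and K. Kunisch, *A measure space approach to optimal source placement*, Comput. Optim. Appl., 53 (2012), pp. 155–171. Statement numbers refer to SFB-Report 2011-015.

[10] C. Clason and A. Schiela, *Optimal control of elliptic equations with positive measures*, ESAIM Control Optim. Calc. Var., 23 (2017), pp. 217–240; arXiv:1702.07528.

[11] V. Duval and G. Peyré, *Exact support recovery for sparse spikes deconvolution*, Found. Comput. Math., 15 (2015), pp. 1315–1355.

[12] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[13] M. Gwóźdź, *Entropic optimal transport need not select a zero-temperature limit*, arXiv:2607.16881, 2026.

[14] R. Hardt and L. Simon, *Nodal sets for solutions of elliptic equations*, J. Differential Geom., 30 (1989), pp. 505–522.

[15] M. Hintermüller, A. Schiela, and W. Wollner, *The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control*, SIAM J. Optim., 24 (2014), pp. 108–126.

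[16] R. Kohn and M. Vogelius, *Determining conductivity by boundary measurements*, Comm. Pure Appl. Math., 37 (1984), pp. 289–298.

[17] C. A. Micchelli, P. W. Smith, J. Swetits, and J. D. Ward, *Constrained $L_p$ approximation*, Constr. Approx., 1 (1985), pp. 93–102.

[18] K. Pieper, *Finite element discretization and efficient numerical solution of elliptic and parabolic sparse control problems*, PhD thesis, Technische Universität München, 2015.

[19] G. Stadler, *Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices*, Comput. Optim. Appl., 44 (2009), pp. 159–181.

[20] G. Wachsmuth and D. Wachsmuth, *Convergence and regularization results for optimal control problems with sparsity functional*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 858–886.
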